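# A Short Convergence Proof for Single-Loop Variance Reduced Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SBO-LSVRG is a single-loop method for bilevel problems with $m$ outer and $n$ inner components. Its main convergence theorem bounds the average expected squared hypergradient after $T$ iterations by $\mathcal O((m+n)^{2/3}/T)$. The existing proof couples recursions for the objective, the inner variable, the linear-system variable and the memory, and it relies on second-order estimates for the solution maps. We replace the first three quantities by one, a Moreau envelope of the objective over the graph of the solution maps. Its descent follows by expanding a square and applying one deterministic inequality. The proof is self-contained, leaves the algorithm unchanged, and has explicit step sizes. It uses neither the higher-order smoothness nor the bound on the stochastic outer direction assumed in the original theorem. The same argument covers SABA and gives linear convergence under the Polyak-Łojasiewicz inequality.

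## 1 Introduction

Hyperparameter selection and meta-learning lead to the finite-sum bilevel problem

$$
\min_{x\in\mathbb R^d}\Phi(x)=F(y^\star(x),x),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^p}G(y,x), \tag{StoBO}
$$

where $F=\frac1m\sum_{j=1}^mF_j$ and $G=\frac1n\sum_{i=1}^nG_i$. We write $N=m+n$. The single-loop framework of Dagréou et al. (2022) adds a variable $v\in\mathbb R^p$ and updates $(y,v,x)$ simultaneously, using estimates of

$$
D_y=\nabla_yG,\qquad D_v=\nabla^2_{yy}G\,v+\nabla_yF,\qquad D_x=\nabla^2_{xy}G\,v+\nabla_xF. \tag{1}
$$

Their method SABA uses SAGA estimates. SBO-LSVRG uses the loopless SVRG estimates of Kovalev et al. (2020) and needs only $\mathcal O(d+p)$ memory. It was introduced by Anonymous (n.d.), which we call the *source paper*. Theorem 1 of that paper states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x^t)\|^2=\mathcal O\big(N^{2/3}/T\big).
$$

The difficulty is that $y^t$ and $v^t$ follow targets $y^\star(x^t)$ and $v^\star(x^t)$ that move randomly. The existing proof controls this motion by Taylor expansion of both targets, which requires extra derivatives and an a priori bound on the outer direction. It then solves a system of inequalities for three Lyapunov weights and two step sizes.

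We instead compare the whole iterate $(y^t,v^t,x^t)$ with one proximal point on the graph of $(y^\star,v^\star)$, and hold that point fixed during the step. The target then does not move, and no Taylor remainder has to be controlled along the iteration. Holding a proximal point fixed is the device of Davis & Drusvyatskiy (2019). Our contribution is to apply it on this graph and to show that the bilevel direction (1) makes progress toward the proximal point.

**Table 1:** Analyses giving $\mathcal O(N^{2/3}\epsilon^{-1})$ sample complexity for (StoBO), apart from initialization.

| Analysis | Method | Further assumptions or modifications | Quantities tracked |
|---|---|---|---|
| Dagréou et al. (2022) | SABA | Lipschitz $\nabla^3G$ and $\nabla^2F$; bounded second moment of $D_x^t$ | $\Phi$, $y$-error, $v$-error, memory |
| Source paper | SBO-LSVRG | as above | $\Phi$, $y$-error, $v$-error, memory |
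| Chu et al. (2024; 2025) | MA-SABA | moving average; clipping of $v$ | $\Phi$, $y$-error, $v$-error, averaging error, estimator errors |
| Ying et al. (2026) | FD-SAGA | batches of size $N^{2/3}$; clipping of $v$ | $\Phi$, $y$-error, $v$-error, estimator errors |
| **This paper** | SBO-LSVRG, SABA | none | envelope, memory |

**Contributions.**

- a) We prove the main theorem of the source paper from two elementary deterministic lemmas and two recursions. The only outside result used is the implicit function theorem.
- b) We remove the assumptions on $\nabla^3G$, on $\nabla^2F$ and on $\mathbb E_t\|D_x^t\|^2$.
- c) We obtain the same rate for unmodified SABA, and linear convergence under the Polyak-Łojasiewicz (PL) inequality, from the same descent inequality.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm and for the induced matrix norm.

### 2.1 Assumptions

**Assumption 1 (Convexity).** For every $x$, the function $G(\cdot,x)$ is $\mu_G$-strongly convex.

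**Assumption 2 (Smoothness).** The maps $\nabla G_i$, $\nabla F_j$, $\nabla^2_{yy}G_i$ and $\nabla^2_{xy}G_i$ exist and are $\ell$-Lipschitz in $(y,x)$, for all $i\in[n]$ and $j\in[m]$.

**Assumption 3 (Bounds).** We have $\|\nabla_yF(y^\star(x),x)\|\le C_F$ for every $x$, and $\Phi^{\inf}:=\inf\Phi>-\infty$.

Apart from the lower bound on $\Phi$, these conditions are a subset of Assumptions 1–3 of the source paper. That paper uses the lower bound tacitly when it telescopes, and the theorem is false without it: take $F=x$ and $G=y^2/2$ in one dimension.

Dividing all $F_j$ and $G_i$ by $\mu_G$ and multiplying the step sizes by $\mu_G$ leaves the iterates unchanged. **We therefore assume $\mu_G=1$ throughout.** This forces $\ell\ge1$. We fix two constants,

$$
L=2\ell(2+C_F)\ge4,\qquad K\ge100L^4 .
$$

The constant $K$ will be the ratio of the inner step size to the outer one.

### 2.2 Useful Lemmas

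Write $z=(y,v)$ and $u=(z,x)$, and define

$$
A_i(u)=\big(\nabla_yG_i,\ \nabla^2_{yy}G_i\,v,\ \nabla^2_{xy}G_i\,v\big),\qquad B_j(u)=\big(0,\ \nabla_yF_j,\ \nabla_xF_j\big),
$$

with all derivatives taken at $(y,x)$. Let $A$ and $B$ be their averages. Then $D=A+B=(D_z,D_x)$, with $D_z=(D_y,D_v)$, is the direction (1).

Let $v^\star(x)=-[\nabla^2_{yy}G]^{-1}\nabla_yF$, evaluated at $(y^\star(x),x)$. Put $z^\star=(y^\star,v^\star)$, and let

$$
\mathcal M=\{(z^\star(x),x):x\in\mathbb R^d\}
$$

be its graph. By the hypergradient formula (Appendix A) and Assumptions 1 and 3, every $\hat u=(\hat y,\hat v,\hat x)\in\mathcal M$ satisfies

$$
D(\hat u)=(0,0,\nabla\Phi(\hat x)),\qquad\|\hat v\|\le C_F. \tag{2}
$$

We use the weighted norms

$$
|z|^2=L^2\|y\|^2+\|v\|^2,\qquad |u|^2=|z|^2+K\|x\|^2 .
$$

Their inner products are denoted by $\langle\cdot,\cdot\rangle$, and the Euclidean one by $a^\top b$. Let $P(y,v,x)=(y,v,x/K)$. For every vector $u$,

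$$
\|u\|\le|u|,\qquad |Pu|\le L\|u\|. \tag{3}
$$

The first lemma compares an arbitrary point with a point of the graph.

**Lemma 1.** *Let Assumptions 1–3 hold. Let $u=(z,x)$ be arbitrary and let $\hat u=(\hat z,\hat x)\in\mathcal M$. Put $Z=|z-\hat z|$ and $X=\|x-\hat x\|$. Then:*

*(a) $\|A_i(u)-A_i(\hat u)\|+\|B_j(u)-B_j(\hat u)\|\le L\|u-\hat u\|$ for all $i,j$. In particular, $\|D(u)-D(\hat u)\|\le L\|u-\hat u\|$.*

*(b) $\langle D_z(u),z-\hat z\rangle\ge\frac12Z^2-2L^2XZ$.*

*(c) $|z^\star(x)-z^\star(\hat x)|\le4L^2X$.*

Our potential is the Moreau envelope of $\Phi-\Phi^{\inf}$ over the graph:

$$
W(u)=\min_{\hat u\in\mathcal M}\Big\{\Phi(\hat x)-\Phi^{\inf}+\tfrac12|u-\hat u|^2\Big\}\ \ge0. \tag{4}
$$

The expression in braces is continuous and coercive in $\hat x$, so the minimum is attained. We call any minimizer a *proximal point* of $u$. We need neither its uniqueness nor differentiability of $W$.

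**Lemma 2.** *Let Assumptions 1–3 hold. Let $\hat u$ be a proximal point of $u=(z,x)$, and put $r=|u-\hat u|$. Then:*

*(a) $\langle PD(u),u-\hat u\rangle\ge r^2/4$.*

*(b) Both $\|\nabla\Phi(\hat x)\|$ and $\|\nabla\Phi(x)\|$ are at most $2\sqrt K\,r$.*

Thus one distance $r$ measures both the progress of a step and the size of the hypergradient. Both lemmas are proved in Appendix B.1.

## 3 Convergence Analysis of SBO-LSVRG

### 3.1 SBO-LSVRG

The method keeps a memory point $w$ for the calls to $G$ and a memory point $w'$ for the calls to $F$.

> **Algorithm 1** SBO-LSVRG (Anonymous, n.d.)
>
> **Parameters:** points $u^0,w^0,w'^0$; step sizes $\rho,\gamma$; probabilities $q_y=1/n$ and $q_x=1/m$.
>
> For $t=0,1,\dots$:
>
> 1. Draw $i\in[n]$ and $j\in[m]$ uniformly, and form
> $$D^t=A_i(u^t)-A_i(w^t)+A(w^t)+B_j(u^t)-B_j(w'^t)+B(w'^t).$$
> 2. Set $z^{t+1}=z^t-\rho D_z^t$ and $x^{t+1}=x^t-\gamma D_x^t$.
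> 3. Set $w^{t+1}=u^t$ with probability $q_y$, and $w'^{t+1}=u^t$ with probability $q_x$. A memory that is not refreshed keeps its value.

The random choices of each iteration are independent of the past, and $\mathbb E_t$ denotes expectation given that past. With $\gamma=\rho/K$, the update reads

$$
u^{t+1}=u^t-\rho g^t,\qquad g^t=PD^t,\qquad \mathbb E_t\,g^t=PD(u^t). \tag{5}
$$

The proof needs only that each refresh probability is at least $1/N$. The choices within one iteration may depend on each other arbitrarily. In particular, we cover both the separate and the joint refresh of the two memories, either of which fits Equation (5) of the source paper.

### 3.2 Convergence Analysis

The initialization enters through

$$
\Delta=\Phi(x^0)-\Phi^{\inf}+\tfrac12|z^0-z^\star(x^0)|^2+S^0,\qquad\text{where}\quad S^t=|u^t-w^t|^2+|u^t-w'^t|^2 .
$$

The usual choice $w^0=w'^0=u^0$ gives $S^0=0$.

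**Theorem 1 (Convergence of SBO-LSVRG).** *Let Assumptions 1–3 hold, and choose*

$$
0<\rho\le\frac1{8KN^{2/3}},\qquad\gamma=\frac\rho K. \tag{6}
$$

*Then $\sum_{t=0}^\infty\mathbb E\|\nabla\Phi(x^t)\|^2\le32\Delta/\gamma$. In particular, for the largest $\rho$ in (6) and every $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\Phi(x^t)\|^2\le256K^2\Delta\,\frac{(m+n)^{2/3}}T .
$$

With $K=100L^4$, the constant depends only on the constants in the assumptions and on the initialization. This is Theorem 1 of the source paper, with the same algorithm, stationarity measure and order of step sizes. An iteration of Algorithm 1 makes $\mathcal O(1)$ oracle calls in expectation, so accuracy $\epsilon$ costs $\mathcal O(N+N^{2/3}\epsilon^{-1})$ calls.

The two special cases considered in the source paper are included. Single-level optimization corresponds to $F_j=f_j(x)$, $n=1$ and $G=\frac12\|y\|^2$. Nonconvex-strongly-concave minimax optimization corresponds to $m=n$ and $G_i=-F_i$. In both cases $C_F=0$.

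The proof also applies when every component has its own memory point.

**Corollary 1 (SABA).** *Theorem 1 holds for the SABA method of Dagréou et al. (2022), with each term of $S^t$ replaced by its average over the corresponding memory table.*

Finally, we consider the PL case.

**Assumption 4 (PL inequality).** For some $\mu_\Phi>0$, we have $2\mu_\Phi(\Phi(x)-\Phi^{\inf})\le\|\nabla\Phi(x)\|^2$ for every $x$.

**Theorem 2 (Convergence under PL).** *Let Assumptions 1–4 and (6) hold. Then*

$$
\mathbb E\,\Phi(x^T)-\Phi^{\inf}\le\frac{4K\Delta}{\mu_\Phi}(1-\theta)^T,\qquad\theta=\min\Big\{\frac{\rho\mu_\Phi}{16K+4\mu_\Phi},\ \frac1{8N}\Big\}.
$$

For the largest $\rho$ in (6), $\theta$ has order $1/N$. The appendix of the source paper reaches this order by reducing the outer step size to order $1/N$. Here the step sizes of Theorem 1 suffice, although our bound carries the constant prefactor $4K/\mu_\Phi$.

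## 4 Related Works

The closest analyses are those of Dagréou et al. (2022) and of the source paper, which follows the same scheme. Their tracking estimates adapt the argument of Chen et al. (2021), which uses Lipschitz derivatives of the solution maps. From Dagréou et al. we take the idea of splitting Hessian-vector products at the bounded vector $v^\star$, as in Lemma 1(a). The Lipschitz continuity in Lemma 1(c) is also well known.

Several works avoid higher-order smoothness by changing the algorithm. Chen et al. (2024) add a moving average to SOBA, the plain stochastic version of (1). Chu et al. (2024; 2025) do the same for SABA, and their framework also clips $v$. Without higher-order smoothness, Table 1 of Chu et al. (2025) lists $\mathcal O(N\epsilon^{-1})$ for unmodified SABA, which Corollary 1 improves by a factor $N^{1/3}$. Ying et al. (2026) use clipping, minibatches and a four-part Lyapunov function, and obtain a much better dependence on the condition number than ours. Huang et al. (2024) remove higher-order smoothness for unmodified SOBA, at the rate $\mathcal O(T^{-1/2})$. They compare with an auxiliary sequence and bound the tracking error by sums over the past trajectory.

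The Moreau envelope as a Lyapunov function for stochastic methods comes from Davis & Drusvyatskiy (2019). Davis et al. (2020) take the envelope over a nonconvex set, as we do in (4). Their set is proximally smooth and their iterates lie in it, whereas we assume no curvature bound on $\mathcal M$ and our iterates need not lie on it. In bilevel optimization, Hong et al. (2020) use an envelope in $x$ alone, together with a separate tracking error. We are not aware of an earlier use of (4), or of Lemma 2(a), for these methods.

The treatment of the memory is the standard one for nonconvex variance reduction. It is due to Reddi et al. (2016) and, for loopless SVRG, to Qian et al. (2019). Our Lyapunov function has the form of the one in Qian et al., with $W$ in place of the objective. Handling SAGA and loopless SVRG together through their refresh probabilities follows Hofmann et al. (2015).

## 5 Future Work

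We chose the constants for brevity. It would be useful to know whether a metric better adapted to the problem gives a competitive dependence on the condition number. Lemma 2 does not involve the estimator, so it may also help with the compressed unbiased estimators used in federated learning.

## 6 Conclusion

The $\mathcal O((m+n)^{2/3}/T)$ rate of SBO-LSVRG follows from the single-level loopless SVRG argument once the objective is replaced by its envelope over the solution graph. This removes the tracking recursions for $y$ and $v$, together with the extra assumptions that they required.

## References

Anonymous. Efficient fully single-loop variance reduced methods for stochastic bilevel optimization. Manuscript under double-blind review, n.d.

T. Chen, Y. Sun, and W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. In *NeurIPS*, 2021.

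X. Chen, T. Xiao, and K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. *Journal of Machine Learning Research*, 25, 2024.

T. Chu, D. Xu, W. Yao, and J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. In *ICML*, 2024.

T. Chu, D. Xu, W. Yao, C. Yu, and J. Zhang. A provably convergent plug-and-play framework for stochastic bilevel optimization. arXiv:2505.01258, 2025.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. In *NeurIPS*, 2022.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

D. Davis, D. Drusvyatskiy, and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.

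T. Hofmann, A. Lucchi, S. Lacoste-Julien, and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. In *NeurIPS*, 2015.

M. Hong, H.-T. Wai, Z. Wang, and Z. Yang. A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic. arXiv:2007.05170, 2020.

Y. Huang, Z. Wu, S. Ma, and Q. Ling. Single-timescale multi-sequence stochastic approximation without fixed point smoothness: Theories and applications. arXiv:2410.13743, 2024.

D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *ALT*, 2020.

X. Qian, Z. Qu, and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. arXiv:1906.01481, 2019.

S. J. Reddi, A. Hefny, S. Sra, B. Póczos, and A. Smola. Stochastic variance reduction for nonconvex optimization. In *ICML*, 2016.

J. Ying, G. Wu, and Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908, 2026.

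## A Basic Facts

**Hypergradient formula.** The map $\nabla_yG$ is continuously differentiable, and $\nabla^2_{yy}G\succeq I$. Apply the implicit function theorem to $\nabla_yG(y^\star(x),x)=0$. It shows that $y^\star$ is continuously differentiable, with Jacobian $-[\nabla^2_{yy}G]^{-1}[\nabla^2_{xy}G]^\top$, where $\nabla^2_{xy}G\in\mathbb R^{d\times p}$. The chain rule gives

$$
\nabla\Phi(x)=\nabla_xF+\nabla^2_{xy}G\,v^\star(x),
$$

with derivatives taken at $(y^\star(x),x)$.

**Young's inequality.** For any inner product and any $\alpha>0$, we have $2\langle a,b\rangle\le\alpha|a|^2+|b|^2/\alpha$.

## B Missing Proofs

### B.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) Let $H$ be $\nabla^2_{yy}G_i$ or $\nabla^2_{xy}G_i$. Since $\nabla G_i$ is $\ell$-Lipschitz, $\|H\|\le\ell$ everywhere. By (2), the vector

$$
H(y,x)v-H(\hat y,\hat x)\hat v=H(y,x)(v-\hat v)+\big(H(y,x)-H(\hat y,\hat x)\big)\hat v
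$$

has norm at most $\ell(1+C_F)\|u-\hat u\|$. The differences of $\nabla_yG_i$ and of $\nabla F_j$ each have norm at most $\ell\|u-\hat u\|$. The four constants add up to $2\ell(1+C_F)+2\ell=L$. Averaging over $i$ and $j$ gives the bound for $D$.

(b) Put $Y=\|y-\hat y\|$ and $V=\|v-\hat v\|$, so that $Z^2=(LY)^2+V^2$. Use strong convexity first, and then part (a) with $D_z(\hat u)=0$:

$$
\begin{aligned}
D_y(u)^\top(y-\hat y)&\ge Y^2+D_y(\hat y,\hat v,x)^\top(y-\hat y)\ge Y^2-LXY,\\
D_v(u)^\top(v-\hat v)&\ge V^2+D_v(y,\hat v,x)^\top(v-\hat v)\ge V^2-L(Y+X)V .
\end{aligned}
$$

Multiply the first line by $L^2$ and add the second. Since $LYV\le Z^2/2$, and both $LY$ and $V$ are at most $Z$,

$$
\langle D_z(u),z-\hat z\rangle\ge Z^2-LYV-L^2X(LY)-LXV\ge\tfrac12Z^2-2L^2XZ .
$$

(c) Take $z=z^\star(x)$ in (b). The left side vanishes by (2), so $Z\le4L^2X$. ∎

**Proof of Lemma 2.** Define $Z$ and $X$ as in Lemma 1, so that $r^2=Z^2+KX^2$. Put $e=\nabla\Phi(\hat x)-K(x-\hat x)$.

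Compare the minimizer $\hat x$ in (4) with the competitor $\hat x+h$. Lemma 1(c) gives $|z-z^\star(\hat x+h)|\le Z+4L^2\|h\|$. Hence

$$
\begin{aligned}
0&\le\Phi(\hat x+h)-\Phi(\hat x)+\tfrac12\big[(Z+4L^2\|h\|)^2-Z^2\big]+\tfrac K2\big[\|x-\hat x-h\|^2-X^2\big]\\
&=e^\top h+4L^2Z\|h\|+o(\|h\|).
\end{aligned}
$$

Taking $h=-se$ and letting $s\downarrow0$ yields

$$
\|e\|\le4L^2Z. \tag{7}
$$

(a) By (2), $D_x(u)=K(x-\hat x)+e+\big(D_x(u)-D_x(\hat u)\big)$. By Lemma 1(a), the last term has norm at most $L(Z+X)$. Together with (7), this gives

$$
D_x(u)^\top(x-\hat x)\ge(K-L)X^2-5L^2XZ .
$$

Add Lemma 1(b), and use $7L^2XZ\le\frac14Z^2+49L^4X^2$ and $K\ge100L^4$:

$$
\begin{aligned}
\langle PD(u),u-\hat u\rangle&=\langle D_z(u),z-\hat z\rangle+D_x(u)^\top(x-\hat x)\\
&\ge\tfrac14Z^2+(K-L-49L^4)X^2\ \ge\ \tfrac14r^2 .
\end{aligned}
$$

(b) By (7), $\|\nabla\Phi(\hat x)\|\le KX+4L^2Z$. Applying (2) and Lemma 1(a),(c) at the point $(z^\star(x),x)$ gives

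$$
\|\nabla\Phi(x)-\nabla\Phi(\hat x)\|\le L(4L^2+1)X\le\tfrac12KX .
$$

Both gradients therefore have norm at most $\frac32KX+4L^2Z$. This is at most $2\sqrt K\,r$, because $\sqrt KX\le r$, $Z\le r$ and $4L^2\le\frac12\sqrt K$. ∎

### B.2 Proof of Theorem 1

Each iteration has finitely many outcomes, so all expectations below are finite sums. Fix $t$, drop it from the superscripts, and mark time $t+1$ by $+$. Let $\hat u$ be a proximal point of $u$, chosen before the random draws of iteration $t$. Put $r=|u-\hat u|$ and $\bar g=\mathbb E_t\,g=PD(u)$.

**STEP 1: The memory.** Let $\chi$ be the indicator that $w$ is refreshed, and let $q=\mathbb E_t\chi\ge1/N$. With $\delta=u-w$, we have $u^+-w^+=(1-\chi)\delta-\rho g$. Thus

$$
\mathbb E_t|u^+-w^+|^2=(1-q)|\delta|^2-2\rho\langle\bar g,\delta\rangle+2\rho\,\mathbb E_t\langle g,\chi\delta\rangle+\rho^2\,\mathbb E_t|g|^2 .
$$

By Young's inequality, the two middle terms are at most $\frac q4|\delta|^2+\frac{4\rho^2}q|\bar g|^2$ and $\frac q4|\delta|^2+4\rho^2\mathbb E_t|g|^2$, respectively. The same computation holds for $w'$. Adding the two bounds gives

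$$
\mathbb E_tS^+\le\Big(1-\frac1{2N}\Big)S+8N\rho^2|\bar g|^2+10\rho^2\,\mathbb E_t|g|^2. \tag{8}
$$

**STEP 2: The direction.** We show that

$$
|\bar g|^2\le Kr^2,\qquad\mathbb E_t|g|^2\le K(r^2+S). \tag{9}
$$

By (2) and Lemma 2(b), $|PD(\hat u)|=\|\nabla\Phi(\hat x)\|/\sqrt K\le2r$. By (3) and Lemma 1(a), it follows that $|\bar g|\le(2+L^2)r\le\sqrt K\,r$.

Next, subtract from each of the six terms of $D^t$ its value at $\hat u$. With their signs, the subtracted values add up to $D(\hat u)$. Lemma 1(a) and (3) then give

$$
\|D^t-D(\hat u)\|\le Lr+2L|w-\hat u|+2L|w'-\hat u|\le L\big(5r+2|u-w|+2|u-w'|\big).
$$

Since $|PD(\hat u)|\le2r\le L^2r$, another use of (3) yields

$$
|g|\le L^2\big(6r+2|u-w|+2|u-w'|\big). \tag{10}
$$

By Cauchy–Schwarz, $|g|^2\le44L^4(r^2+S)$. This proves (9).

**STEP 3: Descent and summation.** The point $\hat u$ is a competitor in the minimum that defines $W(u^+)$. By (5),

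$$
W(u^+)\le\Phi(\hat x)-\Phi^{\inf}+\tfrac12|u-\hat u-\rho g|^2=W(u)-\rho\langle g,u-\hat u\rangle+\tfrac{\rho^2}2|g|^2 .
$$

Take expectations and apply Lemma 2(a) and (9):

$$
\mathbb E_tW(u^+)\le W(u)-\frac\rho4r^2+\frac{K\rho^2}2(r^2+S). \tag{11}
$$

Condition (6) implies $KN\rho^2\le1/64$, so $10K\rho^2\le1/(4N)$. Substituting (9) into (8) therefore gives

$$
\mathbb E_tS^+\le\Big(1-\frac1{4N}\Big)S+18KN\rho^2r^2. \tag{12}
$$

Define

$$
\mathcal L^t=W(u^t)+\lambda S^t,\qquad\lambda=4KN\rho^2\le1 .
$$

Add $\lambda$ times (12) to (11). Since $K\rho^2/2=\lambda/(8N)$, we obtain

$$
\mathbb E_t\mathcal L^+\le\mathcal L-\rho\Big(\frac14-\frac{K\rho}2-72K^2N^2\rho^3\Big)r^2-\frac\lambda{8N}S .
$$

By (6), $K\rho/2\le1/16$ and $72K^2N^2\rho^3\le72/(512K)\le1/16$. The second bound is where the exponent $2/3$ is needed. Hence

$$
\mathbb E_t\mathcal L^+\le\mathcal L-\frac\rho8r^2-\frac\lambda{8N}S. \tag{13}
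$$

Lemma 2(b) gives $r^2\ge\|\nabla\Phi(x^t)\|^2/(4K)$. Since $\gamma=\rho/K$, it follows that

$$
\frac\gamma{32}\,\mathbb E\|\nabla\Phi(x^t)\|^2\le\mathbb E\mathcal L^t-\mathbb E\mathcal L^{t+1}.
$$

We have $\mathcal L^t\ge0$ for every $t$, and the competitor $(z^\star(x^0),x^0)$ in (4) shows that $\mathcal L^0\le\Delta$. Summing over $t$ proves the first claim. Setting $\gamma=1/(8K^2N^{2/3})$ gives the second. ∎

### B.3 Proof of Corollary 1

SABA stores points $w_1,\dots,w_n$ and $w'_1,\dots,w'_m$. It takes the step (5) with the unbiased direction

$$
D^t=A_i(u)-A_i(w_i)+\frac1n\sum_{k=1}^nA_k(w_k)+B_j(u)-B_j(w'_j)+\frac1m\sum_{k=1}^mB_k(w'_k),
$$

and it replaces $w_i$ and $w'_j$ by $u$. Here

$$
S=\frac1n\sum_{k=1}^n|u-w_k|^2+\frac1m\sum_{k=1}^m|u-w'_k|^2 .
$$

Each entry is refreshed with probability at least $1/N$. Step 1 did not assume that $\chi$ and $g$ are independent, so it applies to every entry, and averaging gives (8).

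In Step 2, the bound on $\bar g$ is unchanged. The argument for (10) now gives

$$
|g|\le L^2\Big(6r+|u-w_i|+\frac1n\sum_k|u-w_k|+|u-w'_j|+\frac1m\sum_k|u-w'_k|\Big).
$$

By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E_t|g|^2\le40L^4(r^2+2S)\le K(r^2+S)$. Thus (9) holds, and Step 3 applies without change. ∎

### B.4 Proof of Theorem 2

Assumption 4 and Lemma 2(b) show that both $\Phi(\hat x)-\Phi^{\inf}$ and $\Phi(x)-\Phi^{\inf}$ are at most $2Kr^2/\mu_\Phi$. Since $W(u)=\Phi(\hat x)-\Phi^{\inf}+r^2/2\ge r^2/2$, we get

$$
W(u)\le\Big(\frac{2K}{\mu_\Phi}+\frac12\Big)r^2,\qquad\Phi(x)-\Phi^{\inf}\le\frac{4K}{\mu_\Phi}W(u).
$$

The first inequality turns (13) into $\mathbb E_t\mathcal L^{t+1}\le(1-\theta)\mathcal L^t$. Hence $\mathbb EW(u^T)\le\mathbb E\mathcal L^T\le(1-\theta)^T\Delta$. The second inequality, applied at $u^T$, completes the proof. ∎
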